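# Limits of Cooperation in Sampled-Data Source Seeking with Multiplicative Gradient Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent linear matrix inequalities certify exponential source seeking under multiplicative gradient noise at a rate independent of the number $N$ of vehicles. This paper asks how much faster any deterministic controller could make a large team. Gradients are sampled periodically by all vehicles, the formation offsets are zero, and the dimension $d$ and noise level $\delta\in(0,1)$ are fixed. When the noise bound applies to the stacked measurement, as in those certificates, the guaranteed rate per sample on fields of condition number $\kappa$ is $O((\ln\ln\kappa/\ln\kappa)^{d-1})$, uniformly in $N$. A single vehicle attains order $(\ln\kappa)^{1-d}$, so no team gains more than a factor $O((\ln\ln\kappa)^{d-1})$. When each sensor has its own noise bound, the optimal rate is determined up to constants in both $N$ and $\kappa$, and it is unbounded in $N$. The limits hold for arbitrary vehicle dynamics. The controllers constructed are centralized and need rest-to-rest steering within one sampling period and unrestricted computation.

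## 1. Introduction

In cooperative source seeking, vehicles combine local gradient measurements with formation control (Fax and Murray, 2004) to reach the minimum of a scalar field. Datar, Hespe and Werner (2022) certify convergence rates for such dynamics using integral quadratic constraints. Datar, Mendez Gonzalez and Werner (2023) add non-linear vehicles and multiplicative noise, and name controller synthesis as a next step. Their certified rates deteriorate with the condition number of the field and do not improve with the number of vehicles. We ask whether a better controller could use a large team to offset a badly conditioned field.

Related questions have been studied in optimization. Lessard, Recht and Packard (2016) and Gannot (2022) analyze particular methods under relative gradient errors. Vasin and Gasnikov (2026) prove a lower bound for sequential linear-span methods, in a dimension that grows with the number of iterations. Nemirovski (1994) limits the benefit of parallel queries in high dimension. Vehicles, however, move in a space of fixed dimension. There, exact gradients allow cutting-plane rates independent of the condition number (Nemirovski and Yudin, 1983), and a large team can sample the field as densely as it likes.

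The contributions, for deterministic controllers with fixed $d$ and $\delta$, are as follows.

1. Under the noise model of Datar et al. (2023), with sampled measurements, no team guarantees a rate above order $(\ln\ln\kappa/\ln\kappa)^{d-1}$ per sample. One freely steerable vehicle comes within a factor $O((\ln\ln\kappa)^{d-1})$ of this (see Theorem 7).
2. The same limit holds for continuous measurements with a loop delay, if the noise bound is imposed on the energy in each delay interval (see Corollary 8).
3. With a separate bound for each sensor, the optimal rate of a centralized, freely steerable team is found up to constants. For $N\le\kappa$, the gain over one vehicle has order $\ln^d(N+1)$ (see Theorem 9).

The impossibility proofs use the resisting-oracle method of Nemirovski and Yudin (1983). Hiding one binary search behind another is an idea used for Tarski fixed points by Etessami et al. (2020). Searching by recursion on the dimension is classical (see, e.g., Kuruzov and Stonyakin, 2024), as is the logarithmic speed-up of parallel search on a line (Snir, 1985). Our subject is the dependence on $N$. The step that removes $N$ from the bound is a random construction that repeatedly withdraws earlier answers in regions which the team has sampled only lightly.

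### Notation

The set $\mathcal S(m,L)$ consists of the $m$-strongly convex functions with $L$-Lipschitz gradient. The closed Euclidean ball is $B(x,r)$. A vector $b$ is *$\delta$-valid* for $g$ if $\|b-g\|\le\delta\|g\|$. Positive constants $c,C$ may change from line to line. In the theorems they depend only on $d$ and $\delta$.

## 2. Problem Setup

Consider $N$ vehicles with positions $y_l\in\mathbb R^d$, stacked into $y$, and an undirected graph with Laplacian $\mathcal L$.

**Assumption 1.** The field $\psi$ belongs to $\mathcal S(m_\psi,L_\psi)$, where $\kappa=L_\psi/m_\psi\ge3$. Its minimizer is $y_{\rm opt}$.

With all vehicles informed and zero formation offsets, the potential of Datar et al. (2023) is
$$f(y)=\tfrac12y^T(\mathcal L\otimes I_d)y+\sum_l\psi(y_l).$$
Thus $\nabla f=(\mathcal L\otimes I_d)y+u_\psi$, where $u_\psi$ stacks the vectors $\nabla\psi(y_l)$. The inner product of these two terms is the sum over edges $\{i,l\}$ of $(\nabla\psi(y_i)-\nabla\psi(y_l))^T(y_i-y_l)\ge0$. Hence
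$$\|u_\psi\|\le\|\nabla f(y)\|.\tag{1}$$

At the times $jt_s$, $j=0,1,\dots$, the team measures $\nabla f(y)+e$. We compare two noise models. The first is Assumption 4 of Datar et al. (2023).

**Assumption 2 (pooled noise).** At each sample, $\|e\|\le\delta\|\nabla f(y)\|$.

**Assumption 3 (individual noise).** At each sample, $\|e_l\|\le\delta\|\nabla\psi(y_l)\|$ for every $l$.

The vehicles start at rest at known positions. A *controller* is any deterministic law under which $y(jt_s)$ is a function of the earlier measurements. It may be non-linear and centralized, with unlimited memory. It knows the positions and can therefore subtract the Laplacian term. We call a sampled position a *query* and the resulting estimate of $\nabla\psi$ its *answer*.

A controller *guarantees rate $\alpha$* if, for every admissible field and noise sequence,
$$\sup_{t\ge0}e^{\alpha t}\|y(t)-\mathbf 1\otimes y_{\rm opt}\|<\infty.$$
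Let $\alpha_{\rm pool}(N,\kappa)$ and $\alpha_{\rm ind}(N,\kappa)$ be the suprema of the guaranteed rates under Assumptions 2 and 3, respectively. The next assumption is used only to construct controllers.

**Assumption 4.** There is $C_v$ such that each vehicle can be steered from rest at any $a$ to rest at any $a'$ in time $t_s$ without leaving $B(a,C_v\|a'-a\|)$.

**Remark 1.** Some restriction on reaction time is needed for a finite limit. The flow $\dot y=-k(\nabla\psi(y)+e)$ has rate at least $k(1-\delta)m_\psi$ for every $k>0$.

**Problem 1.** For fixed $d\ge1$ and $\delta\in(0,1)$, determine how $\alpha_{\rm pool}$ and $\alpha_{\rm ind}$ depend on $N$ and $\kappa$.

## 3. Supporting Results

### 3.1 Nested valleys

**Definition 1.** Let $0<\epsilon\le1$ and $K,\Lambda\ge1$. An *$(\epsilon,K,\Lambda)$-well* on $\mathbb R^k$ is a $C^2$ function $F$ with
$$-\epsilon I\preceq\nabla^2F\preceq\Lambda I,\qquad\|\nabla F\|\le K,$$
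which vanishes on a ball $B(z,1/\Lambda)$ with $\|z\|\le\epsilon$. A vector is *good* for $F$ at $x$ if $\|\nabla F(x)\|\ge1$ and the vector is $\epsilon$-valid for $\nabla F(x)$. On $\mathbb R^0$, the zero function is a well.

We add a dimension by placing a well on the floor of a steeper valley. Let $k\ge1$ and $\epsilon'=\epsilon/6$, and let $F'$ be an $(\epsilon',K',\Lambda')$-well on $\mathbb R^{k-1}$. Put
$$\ell=\frac{\epsilon'}{k\Lambda'},\qquad A=\frac{4K'}{\epsilon'},\qquad U=\frac{2A}{\epsilon'}+5.$$
Take a smooth partition of unity $\chi_p(x')=\chi((x'-p)/\ell)$, $p\in\ell\mathbb Z^{k-1}$, with $\chi\ge0$ supported in $(-1,1)^{k-1}$. The *nodes of $x'$* are the points $p$ with $\chi_p(x')>0$. There are at most $2^{k-1}$ of them, each within $\epsilon'/\Lambda'$ of $x'$. For $k=1$ there is a single node, of weight one.

Given *heights* $\theta_p\in[0,\beta]$, let $\gamma=\sum_p\theta_p\chi_p$. Its first two derivatives are bounded by $C_k\beta/\ell$ and $C_k\beta/\ell^2$, for some $C_k\ge1$. We set $\beta=\epsilon'\ell^2/(C_kA)$, so that $|\gamma|$, $\|\nabla\gamma\|$ and $A\|\nabla^2\gamma\|$ are at most $\epsilon'$.

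For $0<w\le\beta$, let $h$ be an even $C^2$ function with $h=0$ on $[-w,w]$, $h'=1$ on $[2w,\infty)$ and $0\le h''\le2/w$. For $x=(x',x_k)$ define
$$F(x)=2F'(x')+Ah(x_k-\gamma(x')),\qquad q(x)=h'(x_k-\gamma(x')).\tag{2}$$

**Lemma 1.** *The function $F$ is an $(\epsilon,K,\Lambda)$-well with $K=2K'+2A$ and $\Lambda=7A/w=C\Lambda'^2\beta/w$, where $C$ depends only on $k,\epsilon,K'$. If $|\sigma-q(x)|\le\epsilon'/A$, then:*

*(a) if $|\sigma|=1$, the vector $(0,A\sigma)$ is good for $F$ at $x$;*

*(b) if $b'$ is good for $F'$ at a node of $x'$, the vector $(2b',A\sigma)$ is good for $F$ at $x$.*

*Proof.* The Hessian of $F$ lies between $-3\epsilon'I$ and $(2\Lambda'+4A/w+\epsilon')I$, and $\Lambda'\le1/w$. If $F'$ vanishes on $B(z',1/\Lambda')$, then $F$ vanishes within distance $w/2$ of $(z',\gamma(z'))$, a point of norm at most $2\epsilon'$. The gradient is
$$g=(2\nabla F'(x')-Aq\nabla\gamma,\;Aq),$$
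so $\|g\|\le K$ and $\|Aq\nabla\gamma\|\le\epsilon'\|g\|$.

In case (a), $\|g\|\ge A-\epsilon'\ge2K'/\epsilon'\ge1$. The error is at most $2K'+\epsilon'\|g\|+\epsilon'\le3\epsilon'\|g\|$.

In case (b), let $g'$ be the gradient of $F'$ at the node. Then $\|g'\|\ge1$ and $\|g'-\nabla F'(x')\|\le\epsilon'$. Therefore
$$2(1-\epsilon')\|g'\|\le2\|\nabla F'(x')\|\le(1+\epsilon')\|g\|,$$
which gives $\|g\|\ge\|g'\|\ge1$. The error is at most $2\epsilon'\|g'\|+2\epsilon'+\epsilon'\|g\|+\epsilon'\le6\epsilon'\|g\|$. $\square$

### 3.2 Answering a team of unlimited size

To handle all $N$ at once, we announce an entire vector field in each round.

**Definition 2.** A *$(\tau,\eta)$-scheme* with parameters $(\epsilon,K,\Lambda)$ on $\mathbb R^k$ is defined on a finite probability space with a filtration $\mathcal F_0\subset\dots\subset\mathcal F_\tau$. It consists of a random $(\epsilon,K,\Lambda)$-well $F$ and $\mathcal F_j$-measurable random Borel fields $b_j$, bounded by $K$, such that
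$$\Pr\big(b_j(x)\text{ is not good for }F\text{ at }x\mid\mathcal F_{j-1}\big)\le\eta$$
for all $x$ and $1\le j\le\tau$.

Let $(F',b_i',\mathcal F_i')$ be a $(\tau',\zeta^2)$-scheme on $\mathbb R^{k-1}$ with parameters $(\epsilon',K',\Lambda')$. Given integers $T,M\ge2$, we construct answers on $\mathbb R^k$ during *epochs* $i=0,\dots,\tau'$, each of $T$ rounds.

A node $p$ is *open* in epoch $i$ if $i\ge1$ and
$$\Pr\big(b_i'(p)\text{ is not good for }F'\text{ at }p\mid\mathcal F_i'\big)\le\zeta.$$
Otherwise it is *closed*. Each epoch has a value
$$\vartheta_i=\beta\sum_{u=1}^Ta_{i,u}M^{-u},$$
whose digit $a_{i,u}\in\{0,\dots,M-1\}$ is chosen in its $u$th round. The final height $\theta_p$ is the value of the last epoch in which $p$ is closed. The well $F$ is (2) with $w=\beta M^{-T}$.

In round $u$ of epoch $i$, the chosen digits confine $\vartheta_i$ to an interval $[\vartheta^-,\vartheta^+]$ of length $\beta M^{-u}$. Let $q_x(\vartheta)$ be $q(x)$ computed with provisional heights: closed nodes have height $\vartheta$, and each open node has the value of the latest earlier epoch in which it was closed. Put $\sigma=q_x(\vartheta^-)$. The answer at $x$ is $(0,A\sigma)$ if all nodes of $x'$ are closed. Otherwise it is $(2b_i'(p),A\sigma)$, where $p$ is the lexicographically first open node of $x'$. These fields are Borel and bounded by $K$.

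An answer can fail in two ways.

- The current digit is *unlucky for $x$* if $q_x(\vartheta^-)-q_x(\vartheta^+)>\epsilon'/A$, or if all nodes of $x'$ are closed and $|\sigma|<1$.
- The point $x$ is *revoked* in epoch $i$ if a node of $x'$ is closed in a later epoch, or if the vector $b_i'(p)$ used in the answer is not good for $F'$ at $p$.

Revocation depends only on the lower scheme and not on the digits.

**Lemma 2.** *For every $x$ and every round of epoch $i$, at most $U$ of the $M$ possible digits are unlucky for $x$, and*
$$\Pr(x\text{ is revoked}\mid\mathcal F_i')\le2^k(\tau'+1)\zeta.$$
*If neither failure occurs, the answer is good for $F$ at $x$.*

*Proof.* The function $q_x$ is non-increasing with values in $[-1,1]$. Its decrease therefore exceeds $\epsilon'/A$ on at most $2A/\epsilon'$ of the $M$ subintervals. If all nodes are closed, $|\sigma|<1$ requires $|x_k-\vartheta^-|<2w$. The possible values of $\vartheta^-$ are at least $w$ apart, so this holds for at most five digits.

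For $i'>i$, Markov's inequality shows that a given node is closed in epoch $i'$ with probability at most $\zeta$ conditionally on $\mathcal F'_{i'-1}$, and hence conditionally on $\mathcal F_i'$. By a union bound and the definition of an open node, revocation has conditional probability at most $2^{k-1}\tau'\zeta+\zeta$.

If $x$ is not revoked, then $q(x)=q_x(\vartheta_i)$. If the digit is also not unlucky, Lemma 1 applies. $\square$

**Lemma 3.** *For $k\ge0$ and $\epsilon\in(0,1]$ there are $K,C$ with the following property. For every integer $S\ge2$ and $0<\eta\le1/S$, there is an $(S+\dots+S^k,\eta)$-scheme on $\mathbb R^k$ with parameters $(\epsilon,K,\eta^{-CS})$.*

*Proof.* For $k=0$ there are no rounds. For $k\ge1$, put $\tau'=S+\dots+S^{k-1}$ and
$$T=S,\qquad M=\lceil2U/\eta\rceil,\qquad\zeta=\frac{\eta}{2^{k+1}(\tau'+1)}.$$
Take a $(\tau',\zeta^2)$-scheme from the induction hypothesis. Choose the digits uniformly, independently of each other and of that scheme. The information before a round of epoch $i$ is generated by $\mathcal F_i'$ and the earlier digits. By Lemma 2, the conditional probability of failure is at most $\eta/2+\eta/2$.

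Since $2\le S\le1/\eta$, both $M$ and $\zeta^{-2}$ are at most $\eta^{-C}$. Lemma 1 gives $\Lambda=C\Lambda'^2M^S\le\eta^{-CS}$, with $K$ independent of $S$ and $\eta$. $\square$

In the last dimension we choose the digits after seeing the team. This allows a constant $M$.

**Lemma 4.** *For $d\ge1$ and $\epsilon\in(0,1]$ there is $K$, and for each $\xi\in(0,1)$ there is $C$, such that the following holds for integers $T\ge3$. There is $\tau\ge T^d/\ln^{d-1}T$ such that, if a deterministic player chooses probability measures $\mu_1,\dots,\mu_\tau$ on $\mathbb R^d$, each from the earlier answers, then there are Borel answer fields $b_j$ bounded by $K$ and an $(\epsilon,K,e^{CT})$-well $F$ with*
$$\mu_j\{x:b_j(x)\text{ is not good for }F\text{ at }x\}\le\xi\qquad\text{for every }j.$$

*Proof.* Put $S=\lceil T/\ln T\rceil$, $\tau'=S+\dots+S^{d-1}$, $\tau=T(\tau'+1)$ and
$$M=\lceil2U/\xi\rceil,\qquad\zeta=\frac{\xi}{2^{d+1}(\tau'+1)\tau}.$$
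Take a $(\tau',\zeta^2)$-scheme on $\mathbb R^{d-1}$ from Lemma 3. Since $\zeta^{-2}\le T^C$, we have $\Lambda'\le T^{CS}\le e^{CT}$. Hence $\Lambda=C\Lambda'^2M^T\le e^{CT}$.

In round $j$, choose the smallest digit that is unlucky on a set of $\mu_j$-measure at most $U/M\le\xi/2$. Such a digit exists by Lemma 2 and averaging.

All measures and digits of epoch $i$ are then $\mathcal F_i'$-measurable. By Lemma 2, the sum over all rounds of the $\mu_j$-measures of the revoked sets has expectation at most $\tau2^d(\tau'+1)\zeta=\xi/2$. Fix an outcome for which this sum is at most $\xi/2$. $\square$

### 3.3 Answering every vehicle accurately

Under individual noise no answer may be withdrawn, so the cost depends on $N$.

**Lemma 5.** *For $k\ge0$ and $\epsilon\in(0,1]$ there are $K,C$ with the following property for integers $N,T\ge1$. Let $\tau_0=0$ and $\tau_k=T(1+\lfloor\tau_{k-1}/2^k\rfloor)$. One can answer $\tau_k$ adaptive rounds of at most $N$ queries in $\mathbb R^k$ so that all answers are good for a single $(\epsilon,K,(N+1)^{CT})$-well. For $k\ge1$, $\tau_k\ge cT^k$.*

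*Proof.* The case $k=0$ is empty, and the last claim follows from the recursion. For $k\ge1$, put $n=2^{k-1}$, $M=\lceil2nUN\rceil$ and $w=\beta M^{-2T}$. A node is *touched* in a round if it is a node of some query.

Divide the rounds into epochs of length $T$. All nodes start closed. At the start of each epoch, permanently open every closed node that has been touched in at least $T$ rounds. Submit these nodes, in batches of at most $N$, to the rule in dimension $k-1$, and store the answers. By the start of epoch $i$, at most $inN$ nodes have been opened, using at most $in+i\le2^ki$ batches. Thus $\tau_k$ rounds can be played.

Each node carries an interval, initially $[0,\beta]$. In each round, split the interval of every touched node into $M$ equal pieces and keep one. For a closed node these pieces have length at least $w$. For a query $x$, let $\sigma$ be $q(x)$ computed from the lower endpoints of the kept pieces.

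Suppose the pieces are selected uniformly and independently. Since $q(x)$ is monotone in each height, its oscillation over the kept pieces is a sum of at most $n$ one-coordinate increments. Each increment has mean at most $2/M$, by telescoping. The oscillation therefore exceeds $\epsilon'/A$ with probability at most $2nA/(\epsilon'M)$. If all nodes of $x'$ are closed, one of them has weight at least $1/n$. Conditioning on the others shows that $|\sigma|<1$ has probability at most $5n/M$.

Over all queries these probabilities sum to at most $NnU/M<1$, so some selection avoids both events. Use that selection. Answer $(2b',A\sigma)$ if $x'$ has an open node with stored answer $b'$, and $(0,A\sigma)$ otherwise. At the end, choose each height in its interval and apply Lemma 1, with $\beta/w=M^{2T}\le(N+1)^{CT}$. $\square$

### 3.4 A parallel search for every noise level below one

**Lemma 6.** *For $d\ge0$ and $\delta\in(0,1)$ there is an integer $C$ with the following property. Let $P\ge2$ and $T\ge1$ be integers, $Q=P^T$, $x_0\in\mathbb R^d$ and $R_0>0$. There is a deterministic procedure with at most $CT^d$ rounds of at most $P^C$ queries, all in $B(x_0,4R_0)$. If $\psi\in\mathcal S(1,Q)$, $\|\nabla\psi(x_0)\|\le R_0$ and all answers are $\delta$-valid, its last query $x$ satisfies $\|\nabla\psi(x)\|\le R_0/Q$.*

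*Proof.* We use induction on $d$, for all $\delta$ simultaneously. For $d=0$, one query suffices.

Let $\mathcal V$ be the set of fields that satisfy the hypotheses given the answers so far. The procedure stops if $\mathcal V$ becomes empty. The set $\{g:\|b-g\|\le\delta\|g\|\}$ is a ball, so $\mathcal V$ is convex. At a queried point, the gradient norms of two members differ by a factor of at most $(1+\delta)/(1-\delta)$.

A *state* is a triple $(x,R,G)$ such that every member of $\mathcal V$ has its minimizer in $B(x,R)$ and gradient norm at most $G$ at $x$. By decreasing $R$ or $G$, we can keep $R\le G\le QR$. The initial state is $(x_0,R_0,R_0)$.

We describe a phase of $CT^{d-1}$ rounds, with queries in $B(x,2R)$, that divides $RG$ by $P$. After $3T$ phases, $G^2\le QRG\le R_0^2/Q^2$, and the procedure ends by querying $x$. Throughout, $R\le R_0$ and $\|x-x_0\|\le2R_0$, as required. Set
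$$\eta=\frac{1-\delta}{22},\qquad K_0=\frac{1+\delta}{(1-\delta)\eta^2},\qquad M=\lceil48K_0^2P\rceil,\qquad s=\frac R{2M^3}.$$

*Step 1: the queries.* Let $o$ range over an $\eta^2s$-net of $B(x,R+s)$, and $\nu$ over an $\eta$-net of the unit sphere. There are at most $P^C$ pairs. On each hyperplane $H=o+\nu^\perp$, consider
$$\phi=\psi|_H+\pi,\qquad\pi(y)=\frac{2Q}{\eta\delta}\operatorname{dist}(y,B(o,\eta s))^2.$$
Then $\phi\in\mathcal S(1,Q')$ for some $Q'=P^{T'}\ge Q$ with $T'\le CT$.

On all these hyperplanes in parallel, run the $(d-1)$-dimensional procedure from $o$, with initial bound $Qs$ and noise level $\delta'=2\delta/(1+\delta)<1$. If it requests a point $y\in B(o,2\eta s)$, query $\psi$ there, project the answer onto $\nu^\perp$ and add $\nabla\pi(y)$. For any other point, return $\nabla\pi(y)$ without querying.

*Step 2: a flat direction yields a small gradient.* For a member $\psi$ of the updated set $\mathcal V$, with minimizer $a$, put
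$$\Gamma(\psi)=\min_{\|u\|=1}\frac{\psi(a+su)-\psi(a)}s\ge\frac s2.$$
We claim that
$$\text{at some query in }B(a,s),\text{ every member of }\mathcal V\text{ has gradient norm}\le K_0\Gamma(\psi).\tag{3}$$

Let $u$ attain the minimum $\Gamma=\Gamma(\psi)$. Take a run with $\|o-a-su/2\|\le\eta^2s$ and $\|\nu-u\|\le\eta$. Its actual queries lie in $B(a,s)$. It suffices to show that one of them has $\|\nabla\psi\|\le\Gamma/\eta^2$. Suppose none does, and write $g=\nabla\psi(y)$ at a requested point $y$.

First let $\|y-o\|\le2\eta s$. For every $p$ on the segment $[a,a+su]$, convexity gives
$$g^T(p-y)\le\Gamma s\le\eta^2s\|g\|.$$
The two endpoints give $|g^Tu|\le8\eta\|g\|$, so $|g^T\nu|\le9\eta\|g\|$. The midpoint gives $g^T(o-y)\le2\eta^2s\|g\|$. The vector $\nabla\pi(y)$ points along $y-o$ and vanishes unless $\|y-o\|\ge\eta s$. Hence $g^T\nabla\pi\ge-2\eta\|g\|\|\nabla\pi\|$, and $\|g+\nabla\pi\|\ge(1-2\eta)\|g\|$. It follows that
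$$\|\nabla\phi(y)\|\ge(1-11\eta)\|g\|=\tfrac{1+\delta}2\|g\|>s.$$
The returned vector has error at most $\delta\|g\|$, so it is $\delta'$-valid.

Now let $\|y-o\|>2\eta s$. Then $\|g\|\le Q\|y-o\|/\eta\le\delta\|\nabla\pi\|/2$. Thus $\|\nabla\phi(y)\|\ge\|\nabla\pi\|/2>s$, and the returned vector is again $\delta'$-valid.

Also $\|\nabla\phi(o)\|\le Qs$. By the induction hypothesis, the last requested point has $\|\nabla\phi\|\le Qs/Q'\le s$. This contradiction proves (3).

*Step 3: the new state.* By convexity,
$$\Gamma(\psi)\le\frac{\psi(p)-\psi(a)}{\|p-a\|}\qquad\text{whenever }\|p-a\|\ge s.\tag{4}$$
Consequently, within distance $s$ of each possible minimizer $a$, there is a point where all members have gradient norm at most $K_0G$. Indeed, either $x$ is such a point, or (4) with $p=x$ gives $\Gamma\le G$ and (3) applies. If the set of possible minimizers has diameter at most $R/M$, such a point $y$ gives the state $(y,2R/M,K_0G)$, and the phase is complete.

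Otherwise take $\psi_0,\psi_1\in\mathcal V$, normalized to have minimum zero, whose minimizers are more than $R/M$ apart. Put $J=M^2$ and $\Delta=\psi_1-\psi_0$. Let $z_j$ minimize $\varphi_j=\psi_0+(j/J)\Delta\in\mathcal V$, for $0\le j\le J$.

At the point just found near $z_0$, convexity gives $\psi_0\le K_0Gs$ and $\psi_1\le3K_0GR$. Hence $\varphi_1(z_1)\le4K_0GR/J$. By symmetry, the same bound holds for $\varphi_{J-1}(z_{J-1})$.

Define the non-negative numbers $E_j=\varphi_j(z_{j+1})-\varphi_j(z_j)$ for $0\le j\le J-2$, and $E_{J-1}=\psi_1(z_{J-1})$. Optimality of $z_{j+1}$ gives $E_j\le(\Delta(z_j)-\Delta(z_{j+1}))/J$ for $1\le j\le J-2$. Summing,
$$\sum_{j=0}^{J-1}E_j\le\varphi_1(z_1)+\varphi_{J-1}(z_{J-1})\le8K_0GR/J.$$
The steps $z_{j+1}-z_j$ shorter than $s$ have total length at most $Js=R/(2M)$. The others therefore have total length at least $R/(2M)$, and one of them satisfies $E_j/\|z_{j+1}-z_j\|\le16K_0G/M$.

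By (4), some member has $\Gamma\le16K_0G/M$. By (3), there is a state $(y,3R,16K_0^2G/M)$, whose product is at most $RG/P$. $\square$

## 4. Main Results

### 4.1 Pooled noise

**Theorem 7.** *Let $d\ge1$ and $\delta\in(0,1)$. Under Assumptions 1 and 2, for every $N$, every undirected graph and arbitrary vehicle dynamics,*
$$t_s\,\alpha_{\rm pool}(N,\kappa)\le C\left(\frac{\ln\ln\kappa}{\ln\kappa}\right)^{d-1}.\tag{5}$$
*If Assumption 4 also holds, then $t_s\,\alpha_{\rm pool}(N,\kappa)\ge c(\ln\kappa)^{1-d}$ for every $N\ge1$.*

*Proof.* Fix a controller and scale the field so that $m_\psi=1/2$. We build a single field from an infinite sequence of wells, each placed in the flat region of its predecessor.

*Step 1: the field.* Let $\epsilon=\delta/15$ and take $K$ from Lemma 4. Let $\omega$ be a smooth cutoff with values in $[0,1]$, equal to one on $B(0,1)$ and supported in the interior of $B(0,2)$. For a well $F$ and $D\ge1$, put $\tilde F(x)=\omega(x/D)F(x)$. Since $|F|\le3KD$ on $B(0,2D)$, there is $C_0\ge1$, depending only on $\omega$, such that
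$$\|\nabla\tilde F\|\le C_0K,\qquad\|\nabla^2\tilde F-\omega(\cdot/D)\nabla^2F\|\le C_0K/D.$$
Set $D=C_0K/\epsilon$. Use Lemma 4 with $\xi=D^{-2}$ and $\Lambda=e^{CT}$, where $T$ is chosen below, and put $\rho=1/(4D\Lambda)$.

Stage $i=0,1,\dots$ lasts $\tau$ samples and produces a well $F_i$ vanishing on $B(z_i,1/\Lambda)$. Define
$$c_0=0,\qquad c_{i+1}=c_i+\rho^iz_i,\qquad y_*=\lim_ic_i,$$
$$\Psi_i(y)=\rho^{2i}\tilde F_i\Big(\frac{y-c_i}{\rho^i}\Big),\qquad\psi(y)=\tfrac12\|y-y_*\|^2+\sum_i\Psi_i(y).$$

The balls $B_i=B(c_i,2D\rho^i)$ are nested. Each $\Psi_i$ is supported in $B_i$ and vanishes near $B_{i+1}$, so the supports are disjoint. Away from $y_*$, the Hessian of $\psi$ lies between $(1-2\epsilon)I$ and $3\Lambda I$. On $B_i$ the sum is $O(\rho^{2i})$ and its gradient is $O(\rho^i)$. Thus $\psi$ is $C^1$ at $y_*$ with zero gradient, and $\psi\in\mathcal S(1/2,3\Lambda)$ with $y_{\rm opt}=y_*$.

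*Step 2: the answers.* In stage $i$, write a position as $y=c_i+\rho^ix$. Let $\mu_j$ be the empirical distribution of the vehicles in the coordinate $x$. Give the answer $\rho^iv$, where
$$v=\begin{cases}x+b_j(x),&\|x\|\le D,\\ x+\rho^{-i}\sum_{i'<i}\nabla\Psi_{i'}(y),&\|x\|>D.\end{cases}$$
This uses only $b_j$ and the completed stages. The controller therefore acts as a deterministic player, and Lemma 4 supplies the fields $b_j$ and the well $F_i$.

*Step 3: admissibility.* Put $g=\rho^{-i}\nabla\psi(y)$ and $x_*=\rho^{-i}(y_*-c_i)$, so that $\|x_*\|\le2\epsilon$. There are three cases.

- If $\|x\|>D$, strong convexity gives $\|g\|\ge D/4\ge1$. Also $\|v-g\|\le2\epsilon+\epsilon D\le12\epsilon\|g\|$.
- If $\|x\|\le D$ and $b_j(x)$ is good, then $y\in B_i\setminus B_{i+1}$ and $g=x-x_*+\nabla F_i(x)$. The inequality $\nabla F_i(x)^T(x-z_i)\ge-\epsilon\|x-z_i\|^2$ gives $\|x-z_i+\nabla F_i(x)\|\ge\|\nabla F_i(x)\|\ge1$. Since $\|x_*-z_i\|\le3\epsilon$, we obtain $\|g\|\ge\|\nabla F_i(x)\|/2\ge1/2$ and $\|v-g\|\le6\epsilon\|g\|$.
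- The remaining points have measure at most $D^{-2}$. At these points, $\|v-g\|\le2\epsilon+K+\epsilon D\le3\epsilon D$.

It follows that $\int\|g\|^2d\mu_j\ge1/8$ and
$$\int\|v-g\|^2d\mu_j\le144\epsilon^2\int\|g\|^2d\mu_j+9\epsilon^2\le\delta^2\int\|g\|^2d\mu_j.$$
By (1), Assumption 2 holds at every sample.

*Step 4: the rate.* At each sample of stage $i$, some vehicle has $\|\nabla\psi\|\ge\rho^i/2$, and so lies at distance at least $\rho^i/(6\Lambda)$ from $y_*$. If $6\Lambda\le\kappa$, every guaranteed rate therefore satisfies
$$\alpha t_s\le\frac{\ln(4D\Lambda)}{\tau}.\tag{6}$$
Choose the largest integer $T$ with $6e^{CT}\le\kappa$. If $T\ge3$, then (6) gives (5).

*Step 5: bounded $\kappa$.* If $T<3$, then $\kappa$ is bounded and it suffices to show $\alpha t_s\le C$. Now put $\rho=\delta/8$ and $c_0=0$. At sample $j$, take a segment of length $\rho^j$ starting at $c_j$. One of its endpoints, $c_{j+1}$, has root-mean-square distance at least $\rho^j/2$ from the vehicles. Answer $(y_l-c_{j+1})/2$.

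The limit $y_*$ satisfies $\|y_*-c_{j+1}\|\le2\rho^{j+1}=\delta\rho^j/4$. Its root-mean-square distance from the vehicles is therefore at least $\rho^j/4$. The answers are admissible for $\psi=\|y-y_*\|^2/4$, and $\alpha t_s\le\ln(8/\delta)$.

*Step 6: a controller.* Scale so that $m_\psi=1$, and steer all vehicles to a common point for each sample. The Laplacian term vanishes there, so the mean of the $N$ answers is $\delta$-valid.

A first answer $b$ gives $R_0=\|b\|/(1-\delta)$. If this is zero, the source has been found. Otherwise apply Lemma 6 repeatedly, with $P=2$ and $T=\lceil\log_2\kappa\rceil$, making the queries one at a time. Each call starts at the last query of the preceding one, takes at most $CT^d$ samples, and divides $R_0$ by $Q$. By Assumption 4, the vehicles stay within distance $O(Q^{-i})$ of the source during call $i$. The rate is at least $\ln Q/(CT^dt_s)$. $\square$

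Steps 1 to 5 never use that $\mu_j$ has finite support. This yields a version without sampling.

**Corollary 8.** *Suppose the team measures continuously, its positions are continuous, and their values on $I_j=[jt_s,(j+1)t_s)$ are determined by the measurements before $jt_s$. This holds, for example, with a loop delay of at least $t_s$. Every rate guaranteed against all fields in Assumption 1 and all measurable noises with*
$$\int_{I_j}\|e\|^2dt\le\delta^2\int_{I_j}\|\nabla f(y)\|^2dt\qquad(j\ge0)$$
*satisfies the bound (5).*

*Proof.* In Steps 1 to 5, replace the empirical distribution by the distribution of $y_l(t)$, with $l$ uniform in $\{1,\dots,N\}$ and $t$ uniform in $I_j$. $\square$

**Remark 2.** Suppose only some vehicles are informed. Let $E$ be their diagonal indicator matrix and assume $m=\lambda_{\min}(\mathcal L+m_\psi E)>0$. Then $f$ is $m$-strongly convex, so
$$\|(\mathcal L\otimes I_d)y\|\le\|\mathcal L\|\,\|y-\mathbf 1\otimes y_{\rm opt}\|\le\|\mathcal L\|\,\|\nabla f\|/m.$$
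Thus (1) holds with an extra factor $1+\|\mathcal L\|/m$. Applying the proof to the informed vehicles, with $\delta$ divided by this factor, gives (5) with $C$ depending also on $\|\mathcal L\|/m$.

### 4.2 Individual noise

**Theorem 9.** *Let $d\ge1$, $\delta\in(0,1)$ and*
$$\Phi(N,\kappa)=\ln(N+1)\left(1+\frac{\ln\kappa}{\ln(N+1)}\right)^{1-d}.$$
*Under Assumptions 1 and 3, $t_s\,\alpha_{\rm ind}(N,\kappa)\le C\,\Phi(N,\kappa)$. If Assumption 4 also holds, then $t_s\,\alpha_{\rm ind}(N,\kappa)\ge c\,\Phi(N,\kappa)$.*

*Proof.* Repeat Steps 1 to 4 above with Lemma 5 in place of Lemma 4. The third case of Step 3 does not occur, so every answer is $\delta$-valid. Here $\Lambda=(N+1)^{CT}$ and $\tau\ge cT^d$. Take the largest integer $T$ with $6\Lambda\le\kappa$. If $T\ge1$, then (6) gives
$$\alpha t_s\le C\ln(N+1)/T^{d-1}\le C\Phi.$$

If $T<1$, then $\Phi\ge c\ln(N+1)$. Use Step 5 with $\rho=\delta/(8N)$, choosing $c_{j+1}$ on the segment at distance at least $\rho^j/(2N)$ from every vehicle. Such a point exists because $N$ open intervals of length $\rho^j/N$ cannot cover the closed segment. Then $\|y_*-c_{j+1}\|\le\delta\rho^j/(4N)$, and every vehicle is at distance at least $\rho^j/(4N)$ from $y_*$. All answers are $\delta$-valid, and $\alpha t_s\le\ln(8N/\delta)$.

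For the controller, take $C$ from Lemma 6 and put
$$P=\max\{2,\lfloor N^{1/C}\rfloor\},\qquad T=\lceil\ln\kappa/\ln P\rceil.$$
Distribute the queries of each round among the vehicles, sending spare vehicles to one of the queried points. Each round takes at most $2^C$ samples. Repeating the procedure as in Step 6 gives a rate of at least $c\ln P/(T^{d-1}t_s)\ge c\Phi/t_s$. $\square$

## 5. Examples

The friction model $m\ddot x+b|\dot x|\dot x=u_F$ of Datar et al. (2023), applied along each axis with unrestricted force, satisfies Assumption 4: any smooth rest-to-rest path determines a force input. For such vehicles, Theorems 7 and 9 give the following orders of the optimal rate per sample.

| Team and noise | $d=1$ | $d=2$ | $d=3$ |
|---|---|---|---|
| One vehicle | $1$ | $1/\ln\kappa$ | $1/\ln^2\kappa$ |
| Any team, pooled noise (upper bound) | $1$ | $\ln\ln\kappa/\ln\kappa$ | $(\ln\ln\kappa/\ln\kappa)^2$ |
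| $N=\lceil\kappa\rceil$, individual noise | $\ln\kappa$ | $\ln\kappa$ | $\ln\kappa$ |

In the plane and in space, the best rate under pooled noise tends to zero as $\kappa$ grows, however quickly the team grows with it. Under individual noise, a large enough team attains any prescribed rate.

## 6. Conclusions and future work

With sampled measurements and the pooled noise bound, a guarantee independent of team size gives up little. Over all deterministic controllers, additional vehicles improve on one freely steerable vehicle by at most a factor $O((\ln\ln\kappa)^{d-1})$. A synthesis method that aims at a larger benefit from cooperation needs more information about the noise, and separate bounds for the sensors suffice.

For $d\ge2$, we have not determined whether the doubly logarithmic factor in (5) is necessary. Randomized controllers, actuator limits and an efficient implementation of Lemma 6 are also left open.
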